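# The Price of Not Rescaling in Algorithmic Leveraging

Claude

*Autonomous unpublished manuscript*

## Abstract

A large least-squares problem is often replaced by a small one built from $r$ of its $n$ rows, drawn independently and rescaled. Ma, Mahoney and Yu proposed omitting the rescaling. Their estimator, LEVUNW, often estimates the true coefficients well, but it is biased away from the full-data fit. We ask how far this defect can be reduced by any choice of sampling probabilities that depends on the design but not on the response.

We determine the best worst-case relative excess squared loss that can be guaranteed with 95% confidence. The answer is sharp up to constants when the number $p$ of predictors is fixed, $r$ exceeds a polynomial in $p$, and $n/r$ is large. It has order $1$ for $p=1$, order $(n/r)^{2/5}$ for $p=2$, and order $(n/r)^{1/2}$ for every $p\ge3$. For $p\ge 2$, LEVUNW itself has worst-case order $n$, and the best probabilities that are a function of the leverage score give order $n/r$. Since dependent draws are known to give a bound free of $n$, independence has a polynomial cost when rows are not rescaled.

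If weights in $[1,\kappa]$ are allowed, the optimal rates hold with $n/(\kappa r)$ in place of $n/r$, apart from a logarithmic gap at $p=3$.

## 1 Introduction

Subsampling makes a regression with many observations cheaper to solve, and it reduces the number of responses that must be measured. In *algorithmic leveraging*, rows are drawn independently with probabilities proportional to their leverage scores, and each sampled squared error is weighted by the inverse of its probability. With $r=\Omega(p\log p)$ draws, the resulting fit has loss within a factor $1+O(p/r)$ of the optimum with high constant probability, whatever the response [6, 7].

Ma, Mahoney and Yu [11] studied the bias and variance of this method and proposed two changes. SLEV mixes the leverage distribution with the uniform one, which limits the size of the weights. LEVUNW discards the weights altogether. In their experiments LEVUNW typically had the smallest unconditional error. Conditionally on the data, however, it is centered near a weighted least-squares solution and not near the ordinary one.

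Their analysis does not say how large this discrepancy can be, or what causes it. Leverage scores were chosen for use with rescaling, so different probabilities might remove the problem. There is reason for such a hope: *volume sampling*, which draws $p$ rows jointly, uses no weights and has expected loss at most $p+1$ times the optimum [4].

Our main contribution is a lower bound showing that, for $p\ge2$, no choice of probabilities gives a guarantee independent of $n/r$. We also construct probabilities that attain the bound. The table gives the worst-case relative excess loss at 95% confidence, for fixed $p\ge2$ and sufficiently large $r$ and $n/r$.

| Sampling method | Rescaled? | Relative excess loss |
|---|---|---|
| Independent, leverage scores (LEVUNW) | no | $\Theta(n)$, Theorem 3 |
| Independent, best function of the leverage score | no | $\Theta(n/r)$, Theorem 3 |
| Independent, best probabilities, $p\ge3$ | no | $\Theta((n/r)^{1/2})$, Theorems 1 and 2 |
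| Independent, best probabilities, $p=2$ | no | $\Theta((n/r)^{2/5})$, Theorems 1 and 2 |
| Volume sampling [4] | no | $O(p)$ |
| Independent, leverage scores (LEV) [6, 7] | yes | $O(p/r)$ |

We also treat partial rescaling, in which the largest weight is at most $\kappa$ times the smallest. For $p\ge 2$, a bounded guarantee requires $\kappa=\Omega(n/r)$. All bounds concern the estimator itself at finite sample size, and no Taylor remainder is neglected.

Section 2 fixes notation and reviews earlier work. Section 3 states the results, Section 4 describes the hard designs, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Background, Notation, and Related Work

### 2.1 Least Squares and Leverage

Let $X$ be an $n\times p$ matrix of rank $p$, with rows $x_i^T$. For $y\in\mathbb R^n$, let $\hat\beta$ be the least-squares solution and $e=y-X\hat\beta$ the residual. Let $U$ be an orthonormal basis of the column space of $X$, with rows $u_i^T$. The leverage scores are $h_i=\|u_i\|^2$, and they sum to $p$. For a set $S$ of rows, write $h(S)=\sum_{i\in S}h_i$. Vector norms are Euclidean, and unmarked matrix norms are spectral.

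### 2.2 Sampling Plans

Fix a sample size $r$ and a number $\kappa\ge1$. A *plan* consists of a probability vector $\pi$ on the rows and weights $\omega_i\in[1,\kappa]$. It may depend on $X$ in any way, but it may not depend on $y$. It is used as follows.

- Draw $r$ rows independently from $\pi$, and let $k_i$ be the number of times row $i$ is drawn.
- Put $w_i=\omega_ik_i$, and return the minimum-norm minimizer $\tilde\beta$ of $\sum_iw_i(y_i-x_i^T\beta)^2$.

Plans with $\kappa=1$ are *unweighted*. LEVUNW is the unweighted plan with $\pi_i=h_i/p$.

We measure error by the relative excess loss
$$
\mathcal E=\frac{\|X(\tilde\beta-\hat\beta)\|^2}{\|e\|^2},
$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. When $e\ne0$, the loss of $\tilde\beta$ is $1+\mathcal E$ times the optimal loss. A plan *guarantees $T$ at level $\delta$* if $\Pr[\mathcal E>T]\le\delta$ for every $y$. The rates depend on $n$, $r$ and $\kappa$ through
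$$
t=\frac{n}{\kappa r}.
$$

### 2.3 Additional Related Work

Zhu, Ma, Mahoney and Yu [13] showed that, for general $\pi$, the unweighted estimator converges to a $\pi$-weighted fit as $r$ grows. They did not optimize its worst-case error over $\pi$. Raskutti and Mahoney [12] analyzed unweighted leverage sampling when a few rows carry most of the leverage.

The closest lower bounds are of three kinds.

- **Independent draws.** Dereziński and Warmuth [4] showed that any independent sampling needs $\Omega(p\log p)$ rows. The obstruction is loss of rank, and at a fixed confidence level it disappears once $r$ is large in terms of $p$.
- **Unweighted selection.** Dereziński, Warmuth and Hsu [5] showed that unweighted volume sampling can have $\mathcal E\ge1/2$ with constant probability for all $r\le n/2$. In the data selection problem of Hanneke et al. [9], the worst-case excess of the best unweighted selection is now known to be $p$ at every budget $r\ge p$. Borodow [2] reviews this work and gives sharp results under bounded leverage. These lower bounds stay bounded as $n$ grows, as they must, since volume sampling is permitted.
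- **Deterministic selection.** Boutsidis, Drineas and Magdon-Ismail [3] showed that deterministic, response-blind selection has worst-case error of order $n/r$.

We know of no earlier lower bound that grows with $n/r$ and holds for all sampling probabilities at a fixed confidence level. Nor do we know of an earlier unweighted independent plan with an $o(n/r)$ guarantee on all designs for $p\ge2$.

Several ingredients of our proofs are borrowed. Setting a few large rows against many tiny ones is also the starting point of the example in [5]. We sample the low-leverage rows from a mixture of the kind used by SLEV [11]. We choose pivot rows by maximizing a determinant, as in rank-revealing factorizations [8], and we use the $\varepsilon$-net theorem [1, 10].

## 3 Worst-case Analysis of Subsampling Estimators

This section has three parts.

- Section 3.1 gives a lower bound for all plans.
- Section 3.2 gives plans that attain it.
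- Section 3.3 treats LEVUNW and other plans based on leverage scores.

Throughout, $c$, $C$ and $t_0$ denote positive absolute constants, and
$$
a_1=0,\qquad a_2=\tfrac25,\qquad a_p=\tfrac12\quad(p\ge3).
$$

### 3.1 A Lower Bound for All Sampling Probabilities

The first theorem is proved in Appendix A.1.

**Theorem 1.** *Let $r\ge p$ and $t\ge t_0$. There is an $n\times p$ design $X$ such that, for every plan, some response $y$ satisfies*
$$
\Pr\big[\mathcal E>c\,t^{a_p}\big]>\tfrac1{20}.
$$
*The one exception is the case $p=3$, $\kappa>1$, for which we assert this with $t^{1/2}(\log t)^{-1/4}$ in place of $t^{a_p}$.*

**Remark.** With three or more predictors, an unweighted plan can guarantee a fixed $T$ at level $1/20$ on this design only if $r=\Omega(n/(1+T)^2)$. Volume sampling guarantees $T=20p$ at that level with $p$ rows, by [4] and Markov's inequality.

### 3.2 Plans that Attain the Bound

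The second theorem is proved in Appendices A.2–A.4.

**Theorem 2.** *Let $0<\delta\le1/2$, $t\ge1$ and $r\ge(p/\delta)^C$. Every $n\times p$ design of rank $p$ has a plan that guarantees $(p/\delta)^C\,t^{a_p}$ at level $\delta$.*

**Remark.** Fix $p$ and $\delta\le1/20$, and let $r\ge(p/\delta)^C$ and $n\ge t_0r$. The two theorems show that the best unweighted guarantee valid for all designs is $\Theta((n/r)^{a_p})$. There is no logarithmic gap in this statement, for any $p$.

**Remark.** For $p\ge3$, the plan gives positive probability to at most $p$ of the rows with leverage above $t^{-1/2}$. Which of them it keeps depends on their directions.

### 3.3 Plans Based on Leverage Scores

Call a plan *leverage-symmetric* if rows with equal leverage scores have equal probabilities. The sampling distributions of UNIF, LEV, SLEV and LEVUNW in [11] all have this property. The third theorem is proved in Appendix A.5.

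**Theorem 3.** *Let $p\ge2$.*

*(a) If $r\ge p$ and $t\ge t_0$, there are $X$ and $y$ on which every leverage-symmetric plan has $\Pr[\mathcal E>ct]\ge1/4$. Under the assumptions of Theorem 2, every design has a leverage-symmetric plan that guarantees $(p/\delta)^Ct$ at level $\delta$.*

*(b) If $r\ge34p$ and $n\ge t_0p$, there are $X$ and $y$ on which LEVUNW has $\Pr[\mathcal E>cn]\ge1/2$. If $r\ge32p^2/\delta$, then LEVUNW guarantees $16n/\delta$ at level $\delta$ on every design.*

**Remark.** The design in (b) is also hard unconditionally. Under the model $y\sim N(X\beta_0,\sigma^2I)$, the proof shows that LEVUNW has
$$
\tfrac1n\,\mathbf E\|X(\tilde\beta-\beta_0)\|^2\ge\sigma^2/448,
$$
however large $n$ and $r$ are. Its good unconditional behavior in [11, 13] therefore does not extend to all designs.

## 4 Description of the Hard Designs

Choose $1\le d\le\min\{3,p-1\}$, an integer $\ell\ge2$, and a spacing $s>0$. Let $\mathcal G=\{1,\dots,\ell\}^d$, with $m=\ell^d$ points and center $\bar a$. Assume $n\ge42$ and $m+p\le n/2$, and put $N=\lfloor n/6\rfloor\ge n/7$. The design $X(d,\ell,s)$ has the following rows.

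- **Grid rows.** For each $a\in\mathcal G$, one row $(m^{-1/2},\,s(a-\bar a),\,0,\dots,0)$.
- **Background rows.** For each coordinate $2,\dots,d+1$, there are $N$ copies of $N^{-1/2}$ times that coordinate vector.
- **Padding.** Each remaining coordinate vector appears once, and all other rows are zero.

The matrix $X^TX$ is diagonal and $X^TX\succeq I$. The first coefficient acts as an intercept and can be learned only from grid rows. The next $d$ coefficients are slopes. In the full data they are controlled by the background, but a sample retains only an $O(1/t)$ fraction of the background's weight.

The following informal calculation explains the exponents. A plan has three natural options.

1. It can rely on a single grid row. A unit response on that row then causes an error of order $m$.
2. It can sample two neighboring grid rows. A unit discrepancy between them shifts a slope by about $ts$, causing an error of order $t^2s^2$.
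3. It can sample the grid so heavily that the grid outweighs the background. A linear response on the grid then causes an error of order $1/(s^2\ell^2m)$.

These errors agree when $s=1/(\ell m)$ and $\ell^2m^3=t^2$. This gives $m=t^{2/5}$ for $d=1$ and $m=t^{1/2}$ for $d=2$. The proof must handle every distribution on the grid, including those spread over many scales.

A dependent sampler can escape by taking exactly one grid row, chosen at random. With $r\ge2$ independent draws, the probability of exactly one grid draw is at most $1/2$.

## 5 Discussion and Conclusion

The conditional error of LEVUNW can be reduced considerably. For fixed $p\ge3$, a better function of the leverage scores lowers its worst-case order from $n$ to $n/r$. Using the directions of the rows lowers it to $\sqrt{n/r}$. No further improvement in order is possible for unweighted fits to independent, response-blind samples.

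Three questions remain open. We have not determined the optimal dependence on $p$ and $\delta$. For $p=3$ with weights allowed, our bounds differ by a factor $(\log t)^{1/4}$. Finally, we make no claim about the time needed to compute the plans of Theorem 2.

## A Appendix: Proofs of the Main Results

Call a sample *singular* if its rows have rank less than $p$.

### A.1 Proof of Theorem 1

**One predictor.** Take $X=(1,(n-1)^{-1/2},\dots,(n-1)^{-1/2})^T$ and $y=(1,0,\dots,0)^T$. Then $\hat\beta=1/2$ and $\mathcal E=4(\tilde\beta-1/2)^2$. If the first row is missed, then $\tilde\beta=0$. Otherwise $\tilde\beta\ge(1+\kappa r/(n-1))^{-1}\ge3/4$. Hence $\mathcal E\ge1/4$ for every sample.

**Notation for the grid designs.** Now let $p\ge2$ and $X=X(d,\ell,s)$. We first show that singular samples can be counted as failures.

**Lemma 4.** *For any $y$ and $T$ there is a response $y'$, not depending on the plan, that has the same $\mathcal E$ as $y$ on every nonsingular sample and has $\mathcal E>T$ on every singular sample.*

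*Proof.* Let $y'=y+X\beta_0$. This leaves the residual unchanged, and it leaves $\tilde\beta-\hat\beta$ unchanged on nonsingular samples. On a singular sample, $\tilde\beta$ is orthogonal to the kernel of the sampled rows. Since $X^TX\succeq I$, the quantity $\|X(\tilde\beta-\hat\beta)\|$ for $y'$ is at least the norm of the projection of $\hat\beta(y)+\beta_0$ onto that kernel. There are finitely many such kernels. Choose $\beta_0$ orthogonal to none of them, and scale it up. ∎

Suppose that some grid row is drawn. For $f\in\mathbb R^{\mathcal G}$ define
$$
\bar Z=\frac{\sum_aw_aa}{\sum_aw_a},\qquad
\bar f=\frac{\sum_aw_af_a}{\sum_aw_a},\qquad
g(f)=\sum_aw_a(a-\bar Z)f_a,
$$
and let $Q=s^2\sum_aw_a(a-\bar Z)(a-\bar Z)^T$. Let $\Lambda$ be the $d\times d$ weighted Gram matrix of the sampled background rows. Then $\|\Lambda\|\le\kappa r/N\le7/t$.

Extend $f$ by zero to a response. On a nonsingular sample, the normal equations give the fitted slopes and intercept as
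$$
\gamma=(Q+\Lambda)^{-1}s\,g(f),\qquad
\alpha=\sqrt m\,\big(\bar f-s(\bar Z-\bar a)^T\gamma\big).\tag{1}
$$
Write $\mathcal Af=(\alpha,\gamma)$, which is linear in $f$. Since $X^TX\succeq I$,
$$
\|X(\tilde\beta-\hat\beta)\|\ge\|\mathcal Af\|-\|f\|,\qquad\|e\|\le\|f\|.\tag{2}
$$

Let $K$ be the number of draws that fall in the grid. It is binomial and $r\ge2$, so
$$
\Pr[K=1]\le(1-1/r)^{r-1}\le\tfrac12.\tag{3}
$$
If $K=0$, the sample is singular. We may therefore assume that $\pi$ gives positive mass to the grid. Given $K$, the grid draws $Z_1,\dots,Z_K$ are independent with law $\nu$, the restriction of $\pi$ to $\mathcal G$ normalized to have mass one.

Define
$$
\tau=\begin{cases}1&\text{if }d=1,\text{ or if }d=2\text{ and }\kappa=1,\\ 1+\log\ell&\text{if }d=2\text{ and }\kappa>1,\\ \ell&\text{if }d=3.\end{cases}
$$

**Lemma 5.** *There is an absolute constant $c_1>0$ with the following property. For every plan there is a random finite family $\mathcal F\subset\mathbb R^{\mathcal G}$, independent of the sample, such that:*

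*(i) $\|\sum_{f\in\mathcal F}\xi_ff\|\le2$ whenever all $|\xi_f|\le1$;*

*(ii) given any value $K\ge2$, with probability at least $1/8$ some $f\in\mathcal F$ has $\bar f\ge1/2$ or $\|g(f)\|\ge c_1/\sqrt\tau$.*

*Proof.* Write $\mathbf 1_a$ and $\mathbf 1_B$ for indicator vectors.

*All cases except $d=2$, $\kappa=1$.* Draw $Z_0\sim\nu$ independently of the sample. Put
$$
\rho_a=\max\{1,\|a-Z_0\|\},\qquad W=\sum_a\rho_a^{-2}.
$$
There are $O(j^{d-1})$ grid points at sup-distance $j$ from $Z_0$, so $W=O(\tau)$. Let $\mathcal F$ consist of $\mathbf 1_{Z_0}$ and the vectors $\mathbf 1_a/(\rho_a\sqrt W)$ for $a\in\mathcal G$. Then (i) holds.

By exchangeability, $\|Z_1-Z_0\|\le\|Z_1-Z_2\|$ with probability at least $1/2$. Suppose this happens. Let $Z_j$ be a grid draw farthest from $Z_1$, at distance $\Delta$.

If $\Delta=0$, every grid draw equals $Z_0$, so $f=\mathbf 1_{Z_0}$ has $\bar f=1$. Otherwise $\Delta\ge1$, and both $Z_1$ and $Z_j$ lie within $2\Delta$ of $Z_0$. One of them, say $a$, is at distance at least $\Delta/2$ from $\bar Z$. As $w_a\ge1$, the member of $\mathcal F$ indexed by $a$ has $\|g(f)\|\ge1/(4\sqrt W)$.

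*The case $d=2$, $\kappa=1$.* Let $\rho\ge0$ be the least integer for which some square $B=\{a\in\mathcal G:\|a-a_0\|_\infty\le\rho\}$, with $a_0\in\mathcal G$, has $\nu(B)\ge1/2$. Among any fixed number of grid draws, at least half fall in $B$ with probability at least $1/2$. If $\rho=0$, the family $\{\mathbf 1_B\}$ therefore suffices.

If $\rho\ge1$, let $\mathcal F$ consist of $\mathbf 1_B/(3\rho)$ and the vectors $\mathbf 1_a/(3\rho)$ for $a\in B$. Property (i) follows from $|B|\le9\rho^2$.

Call a sample *quiet* if $\|g(f)\|\le1/60$ for all $f\in\mathcal F$. In a quiet sample, the sum $\sum_{j:Z_j\in B}(Z_j-\bar Z)$ has norm at most $\rho/20$, and so does each of its terms. With $I=\{j<K:Z_j\in B\}$, it follows that
$$
\Big\|\sum_{j\in I}(Z_j-\bar Z)\Big\|\le\rho/10.\tag{4}
$$

Form a second sample by replacing $Z_K$ with an independent copy $Z_K'$. Its mean $\bar Z'$ satisfies $\bar Z-\bar Z'=(Z_K-Z_K')/K$. If both samples are quiet, subtracting the two sums in (4) gives
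$$
\frac{|I|}{K}\,\|Z_K-Z_K'\|\le\rho/5.\tag{5}
$$
By minimality of $\rho$, we have $\|Z_K-Z_K'\|\ge\rho$ with probability at least $1/2$. Independently, $|I|\ge(K-1)/2\ge K/4$ with probability at least $1/2$. These two events together contradict (5). So with probability at least $1/4$, one of the two samples is not quiet. The samples have the same law, which proves (ii). ∎

**Completion of the proof.** Take $d=\min\{3,p-1\}$. Let $\ell$ be the largest integer with $\ell^2m^3\tau\le t^2$, and put $s=1/(\ell m)$. In each case $m$ has the order asserted in the theorem. Since $m\le\sqrt t\le\sqrt n$ and $p\le n/t$, the design exists when $t_0$ is large.

Add to $\mathcal F$ the $d$ linear vectors $f^{(k)}_a=(a_k-\bar a_k)/(\ell\sqrt m)$, each of norm at most $1/2$. Consider a nonsingular sample for which the event in Lemma 5(ii) occurs. We claim that some $f$ in the enlarged family has
$$
\|\mathcal Af\|\ge c_2\sqrt m\tag{6}
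$$
for an absolute constant $c_2>0$. At least one of the following cases applies.

- *$\|Q\|\ge7/t$.* Then $\|Q+\Lambda\|\le2\|Q\|$. Testing on a top eigenvector of $Q$ gives $\|(Q+\Lambda)^{-1}Q\|\ge1/2$, so some column of this matrix has norm at least $1/4$. The vector $s\,g(f^{(k)})$ is $\sqrt m$ times the $k$th column of $Q$. By (1), some $f^{(k)}$ has $\|\gamma\|\ge\sqrt m/4$.
- *$\|Q\|<7/t$ and $\|g(f)\|\ge c_1/\sqrt\tau$.* Then $\|\gamma\|\ge c_1ts/(14\sqrt\tau)\ge c_1\sqrt m/14$, by the choice of $\ell$.
- *$\bar f\ge1/2$.* Since $\sqrt m\,s\|\bar Z-\bar a\|\le1$, equation (1) gives $|\alpha|+\|\gamma\|\ge\sqrt m/2$.

By (3) and Lemma 5, with probability at least $1/16$ either the sample is singular or (6) holds for some $f$.

Let $y=\sum_f\xi_ff$, with the $\xi_f$ independent and uniform on $[-1,1]$. Then $\|y\|\le4$. Condition on the sample and the family, pick an $f$ satisfying (6), and condition on all coefficients except $\xi_f$. The values of $\xi_f$ with $\|\mathcal Ay\|<\|\mathcal Af\|/10$ lie in an interval of length $1/5$, and so have probability at most $1/10$.

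Thus, with probability at least $9/160>1/20$, the sample is singular or $\|\mathcal Ay\|\ge c_2\sqrt m/10$. Since $y$ is independent of the sample, the same holds for some fixed $y$. For large $t_0$, inequality (2) and Lemma 4 finish the proof. ∎

### A.2 Preliminaries for the Upper Bounds

Put $L=(p/\delta)^{C_0}$ for a sufficiently large absolute constant $C_0$. We may assume $r\ge6pL$. Write $A\lesssim B$ if $A\le(p/\delta)^{C'}B$ for an absolute constant $C'$.

Say that an event holds *typically* if it has probability at least $1-\delta/20$. Each argument below intersects fewer than twenty such events. By Markov's inequality, a nonnegative random variable is typically $\lesssim$ its mean.

Let $M_S=\sum_{i\in S}w_iu_iu_i^T$, and let $M$ be this sum over all rows. Each argument shows that $M$ is invertible, which covers the case $e=0$. So assume $\|e\|=1$. Then
$$
\mathcal E=\|b\|^2,\qquad b=M^{-1}\sum_iw_ie_iu_i.
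$$
If $x=M^{-1}\sum_{i\in S}w_ie_iu_i$ for some set $S$, then $x^TMx=\sum_{i\in S}w_ie_iu_i^Tx$. The Cauchy–Schwarz inequality gives
$$
\lambda_{\min}(M)\|x\|^2\le x^TMx\le\sum_{i\in S}w_ie_i^2.\tag{7}
$$

We specify plans by their *rates* $q_i=r\pi_i$. All our plans treat the set
$$
D=\{i:h_i\le1/(Lt)\}
$$
in the same way. Its complement has at most $pLt\le n/2$ rows. Rows outside $D$ will have weight $1$, rates at most $L$, and total rate at most $2pL$. For $i\in D$, set
$$
q_i=Lh_i+\mu,\qquad\omega_i=\max\{1,\,1/(2tq_i)\},
$$
where $\mu$ makes all the rates sum to $r$. Then $r/(2n)\le\mu\le2r/n$. Hence, for $i\in D$,
$$
\omega_i\le\kappa,\qquad\frac1{2t}\le\mathbf Ew_i=q_i\omega_i\le\frac3t,\qquad\omega_ih_i\le\frac1{Lt}.\tag{8}
$$

Let $G=\sum_{i\in D}u_iu_i^T$. By independence of the draws and (8),
$$
\mathbf E\|M_D-\mathbf EM_D\|_F^2\le\sum_{i\in D}q_i\omega_i^2h_i^2\le\frac{3p}{Lt^2}.
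$$
Each of the following therefore holds typically, and we assume them from now on:
$$
M_D\succeq\frac1t\Big(\frac G2-\frac I{100}\Big),\qquad
\operatorname{tr}M_D+\sum_{i\in D}w_ie_i^2\lesssim\frac1t,\qquad
\sum_iw_ie_i^2\lesssim1.\tag{9}
$$

### A.3 Proof of Theorem 2: the Bound $\sqrt t$ for Every $p$

**Construction of the plan.** Let $H=\{i:h_i>t^{-1/2}\}$, which is disjoint from $D$. Put
$$
\lambda=\frac1{8pLt},\qquad\varepsilon=\frac1{64p^2}.
$$
We maintain three objects:

- a set $R$, initially all rows outside $D\cup H$;
- a matrix $V$ with $p$ rows, initially with no columns;
- a set $J\subset H$, initially empty.

Let $P_J$ be the matrix with rows $u_j^T/\|u_j\|$ for $j\in J$. Define
$$
\Gamma_J=P_JVV^TP_J^T,\qquad\Phi(J)=(4p)^{|J|}\det\Gamma_J,
$$
with $\Phi(\emptyset)=1$ and $\ker P_\emptyset=\mathbb R^p$. For a unit vector $v$, let $R(v)=\{i\in R:(u_i^Tv)^2>\lambda\}$. Call $v$ *weak* if $v^TGv\le1/4$ and $h(R(v))\le\varepsilon$.

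As long as $\ker P_J$ contains a weak vector $v$, do the following. Delete $R(v)$ from $R$, append $v$ to $V$, and replace $J$ by a subset of $H$ that maximizes the new $\Phi$.

We claim that this stops after fewer than $8p^2$ steps. Consider any of the first $8p^2$ steps, just after the deletion, and split the sum $\sum_i(u_i^Tv)^2=1$.

- The rows in $D$ contribute at most $1/4$.
- The rows deleted so far contribute at most $8p^2\varepsilon=1/8$.
- The rows still in $R$ contribute at most $pLt\lambda=1/8$.

So $H$ contributes at least $1/2$. As $h(H)\le p$, some $j\in H$ has $(u_j^Tv)^2/h_j\ge1/(2p)$. Because $P_Jv=0$, we have $j\notin J$, and appending $v$ changes only the $(j,j)$ entry of $\Gamma_{J\cup\{j\}}$. The new determinant of this matrix is therefore at least $\det\Gamma_J/(2p)$. Thus the maximum of $\Phi$ at least doubles.

On the other hand, $\Phi(J)>0$ forces $|J|\le p$, and the diagonal entries of $\Gamma_J$ are at most the number of columns of $V$. After $8p^2$ steps, Hadamard's inequality would give $2^{8p^2}\le(32p^3)^p$, which is false. This proves the claim.

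At termination, removing an element of $J$ does not increase $\Phi$. By Cramer's rule, the diagonal entries of $\Gamma_J^{-1}$ are at most $4p$, so
$$
\|\Gamma_J^{-1}\|\le4p^2.\tag{10}
$$
Set $q_j=L$ for $j\in J$ and $q_i=Lh_i$ for $i\in R$. All other rows outside $D$ have rate zero.

**A lower bound on the sampled Gram matrix.** Typically every row of $J$ is drawn, since the failure probability is at most $p\exp(-L)$.

We use the $\varepsilon$-net theorem [1, 10] in the following form. For a family of sets of VC dimension at most $k$, and $\eta,\delta'\in(0,1/2)$, an independent sample of size $O(\eta^{-1}(k\log(1/\eta)+\log(1/\delta')))$ meets every member of probability at least $\eta$, except with probability $\delta'$.

The sets $R(v)$ are cut out by unions of two half-spaces, so their VC dimension is $O(p)$. If $h(R)>\varepsilon$, Chebyshev's inequality shows that typically at least $L\varepsilon/2$ draws fall in $R$. Given their number, these draws are independent with probabilities $h_i/h(R)$. Apply the theorem with $\eta=\varepsilon/p$. We may thus assume that the sample meets every $R(v)$ with $h(R(v))>\varepsilon$. If $h(R)\le\varepsilon$, this statement is vacuous.

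No unit vector in $\ker P_J$ is weak. So each one either has $v^TGv>1/4$, in which case (9) applies, or has a sampled row in $R(v)$. Consequently
$$
z^TM_{D\cup R}\,z\ge\lambda\|z\|^2\qquad\text{for all }z\in\ker P_J.\tag{11}
$$
Since all of $J$ is drawn, $M$ is invertible.

**The error.** By (7) and (9),
$$
\|P_Jb\|^2\le\sqrt t\sum_{j\in J}(u_j^Tb)^2\le\sqrt t\;b^TMb\lesssim\sqrt t.
$$
Put $\zeta=V^TP_J^T\Gamma_J^{-1}P_Jb$ and $z=b-V\zeta$, with $V\zeta=0$ if $J$ is empty. Then $P_Jz=0$, and (10) gives $\|\zeta\|^2\lesssim\sqrt t$.

Take the inner product of the normal equations with $z$. The rows in $J$ drop out, leaving
$$
z^TM_{D\cup R}\,z=\sum_{i\in D\cup R}w_i(u_i^Tz)(e_i-u_i^TV\zeta).
$$
By Cauchy–Schwarz and (11),
$$
\lambda\|z\|^2\le2\sum_{i\in D\cup R}w_ie_i^2+2\|\zeta\|^2\sum_{i\in D\cup R}w_i\|V^Tu_i\|^2.
$$
The first sum has mean at most $3/t+Lt^{-1/2}$. For each column $v$ of $V$, every $i\in R$ has $(u_i^Tv)^2\le\lambda$. The second sum therefore has mean at most $8p^2(3/t+Lp\lambda)\lesssim1/t$.

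Markov's inequality for these two sums gives $\lambda\|z\|^2\lesssim t^{-1/2}$, that is, $\|z\|^2\lesssim\sqrt t$. Since $\|V\|^2\le8p^2$, we conclude that $\|b\|^2\lesssim\sqrt t$. ∎

### A.4 Proof of Theorem 2 for $p=1$ and $p=2$

**Lemma 6.** *Let $v$ be a unit vector and put $v_i=u_i^Tv$. Suppose $q_i=Lv_i^2$ for every $i\notin D$ with $v_i\ne0$. For each fixed unit vector $f\in\mathbb R^n$, on the events (9) and three further typical events, $v^TMv>0$ and*
$$
\Big|\sum_iw_iv_if_i\Big|\lesssim v^TMv.
$$

*Proof.* If $v^TGv\ge1/2$, then (9) gives $v^TMv\gtrsim1/t$. Otherwise $\sum_{i\notin D}v_i^2>1/2$. The terms smaller than $1/(4pLt)$ contribute at most $1/4$ to this sum. The other rows outside $D$ thus have total rate at least $L/4$, so typically one of them is drawn. Again $v^TMv\gtrsim1/t$.

Divide $\sum_iw_iv_if_i$ by $v^TMv=\sum_iw_iv_i^2$. The contribution of $D$ has absolute value at most $(\sum_{i\in D}w_if_i^2/v^TMv)^{1/2}$, which is typically $\lesssim1$ by (8). The remaining contribution is at most the largest $|f_i/v_i|$ among drawn rows $i\notin D$ with $v_i\ne0$. Its square is bounded by the sum of $k_if_i^2/v_i^2$ over those rows, which has mean at most $L$. ∎

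For $p=1$, take $q_i=Lh_i$ outside $D$ and apply the lemma with $f=e$. This gives $\mathcal E\lesssim1$.

Now let $p=2$ and $T=t^{2/5}$. By Appendix A.3 we may assume $T\ge16$.

**Case 1: some row $j$ has $h_j\ge1/T$.** Let $\hat u=u_j/\|u_j\|$, and let $v$ be a unit vector orthogonal to it. Set $q_j=L$, and set $q_i=Lv_i^2$ for the other rows outside $D$. Typically row $j$ is drawn, and then Lemma 6 shows that $M$ is invertible.

Write $b=\alpha\hat u+\gamma v$. By (7) and (9), $h_j\alpha^2\le b^TMb\lesssim1$, so $\alpha^2\lesssim T$. The normal equation in direction $v$ reads
$$
\gamma\,v^TMv=\sum_iw_iv_i(e_i-\alpha\,u_i^T\hat u).
$$
Lemma 6, applied to $e$ and to $U\hat u$, gives $|\gamma|\lesssim1+|\alpha|$. Hence $\mathcal E\lesssim T$.

**Case 2: all $h_i<1/T$.** If $G\succeq I/4$, give rate zero to all rows outside $D$. Then (7) and (9) give $\mathcal E\lesssim1$. So assume that some unit vector $v'$ has $v'^TGv'<1/4$.

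For any unit $v$ with $v^TGv<1/4$, let
$$
S(v)=\{i\notin D:(u_i^Tv)^2\ge h_i/8\}.
$$
Then $h(S(v))\ge3/4-2/8=1/2$. Let $\theta_{ij}$ be the absolute sine of the angle between $u_i$ and $u_j$; this is a metric on lines.

- Call $S$ *diffuse* if $h(\{j\in S:\theta_{ij}\le T^{-1/2}\})\le L^{-3}$ for every $i\in S$.
- Call $A$ a *bundle* if $h(A)\ge1/(5TL^3)$ and $\theta_{ij}\le T^{-3/2}$ for all $i,j\in A$.

A set that is not diffuse contains a bundle. Indeed, it has leverage above $L^{-3}$ in an arc of directions of length at most $4T^{-1/2}$. That arc splits into at most $5T$ arcs of length at most $T^{-3/2}$.

*Construction of the plan.* If $S(v')$ is diffuse, select it alone. Otherwise take a bundle $A_1\subset S(v')$, and let $v''$ be a unit normal to one of its rows. If $v''^TGv''\ge1/4$, select $A_1$ alone. If not, and $S(v'')$ is diffuse, select $S(v'')$ alone. In the remaining case, select $A_1$ and a bundle $A_2\subset S(v'')$. The selection is thus one of the following:

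1. A diffuse set of leverage at least $1/2$.
2. One bundle, each of whose rows has a unit normal $\mathbf n$ with $\mathbf n^TG\mathbf n\ge1/4-1/64$.
3. Two bundles, with $\theta_{ij}\ge8^{-1/2}-1/64>1/3$ for $i\in A_1$ and $j\in A_2$.

Here we used $T^{-3/2}\le1/64$. We also used that, since $0\preceq G\preceq I$, the values of its quadratic form at two unit vectors differ by at most the absolute sine of their angle.

On each selected set $A$, use the rates $q_i=Lh_i/h(A)$. All other rows outside $D$ have rate zero. Typically each selected set receives at least two draws. In selection 1, the expected number of pairs of draws in the set with $\theta_{ij}\le T^{-1/2}$ is at most $2/L$. So typically there is no such pair, and in particular no row of the set is drawn twice.

*The influence of one row.* Put $\phi=1/T$ in selection 1, and $\phi=1$ otherwise. Fix a drawn row $i\notin D$, with unit normal $\mathbf n$. Let $A(i)$ be $\{i\}$ in selection 1, and the bundle containing $i$ otherwise. Put $M'=M-M_{A(i)}$. We claim that
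$$
\mathbf n^TM'\mathbf n\gtrsim\phi\operatorname{tr}M',\qquad\operatorname{tr}M'\gtrsim1/t.\tag{12}
$$

In selection 2, $M'=M_D$, and (12) follows from (9). In selections 1 and 3, let $\sigma$ be the sum of $k_jh_j$ over $j\notin D\cup A(i)$. At least one such row is drawn, so $\sigma\ge1/(Lt)\gtrsim\operatorname{tr}M_D$. Also $\operatorname{tr}M'=\sigma+\operatorname{tr}M_D$, and the angle conditions give $\mathbf n^TM'\mathbf n\ge\phi\sigma/9$. This proves (12).

For $2\times2$ matrices the adjugate is linear, and
$$
\det M\ge\det(M'+u_iu_i^T)\ge u_i^T\operatorname{adj}(M')u_i=h_i\,\mathbf n^TM'\mathbf n.
$$
Since $h_i>1/(Lt)$, it follows from (12) that
$$
\lambda_{\min}(M)\ge\lambda_{\min}(M'+u_iu_i^T)\ge\frac{h_i\,\mathbf n^TM'\mathbf n}{h_i+\operatorname{tr}M'}\gtrsim\frac\phi t.\tag{13}
$$
The matrix $\operatorname{adj}(M')$ is positive semidefinite with trace $\operatorname{tr}M'$. Therefore
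$$
\frac{\|\operatorname{adj}(M')u_i\|}{\det M}\le\Big(\frac{\operatorname{tr}M'}{h_i\,\mathbf n^TM'\mathbf n}\Big)^{1/2}\lesssim(\phi h_i)^{-1/2}.
$$

In selection 1, $\operatorname{adj}(M_{A(i)})u_i=0$. In the other selections,
$$
\|\operatorname{adj}(M_{A(i)})u_i\|\le\sum_{j\in A(i)}k_jh_j\theta_{ij}\sqrt{h_i}\le T^{-3/2}\sqrt{h_i}\operatorname{tr}M,
$$
while (13) gives $\det M\gtrsim(\operatorname{tr}M)/t$. The ratio is $\lesssim tT^{-3/2}\sqrt{h_i}=T\sqrt{h_i}\le h_i^{-1/2}$. This is the step that uses $t=T^{5/2}$. In all three selections we obtain
$$
\|M^{-1}u_i\|\lesssim(\phi h_i)^{-1/2}.\tag{14}
$$

*The error.* By (7), (9) and (13), the rows in $D$ contribute to $b$ a vector of squared norm $\lesssim1/\phi\le T$. For each selected set $A$,
$$
\mathbf E\sum_{i\in A}\frac{k_i|e_i|}{\sqrt{h_i}}=\frac L{h(A)}\sum_{i\in A}\sqrt{h_i}\,|e_i|\le\frac L{\sqrt{h(A)}}\lesssim\sqrt{\phi T}.
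$$
By Markov's inequality and (14), the rows outside $D$ contribute a vector of norm $\lesssim\sqrt T$. Hence $\mathcal E\lesssim T$. ∎

### A.5 Proof of Theorem 3

**Lower bounds.** Use $X(1,2,s)$. Its two grid rows have equal leverage scores, each at least $1/2$, and its background rows have total leverage at most $1$. Let $y$ equal $(-1,1)/\sqrt2$ on the grid and zero elsewhere. If both grid rows are drawn, then (1) gives
$$
Q=s^2\frac{w_1w_2}{w_1+w_2}\ge\frac{s^2}2\min\{w_1,w_2\},\qquad
\gamma=\frac{\sqrt2}s\cdot\frac Q{Q+\Lambda}.
$$
Thus $Q\ge\Lambda$ implies $\gamma^2\ge1/(2s^2)$.

For (a), take $s^2=14/t$. Given $K\ge2$, a leverage-symmetric plan draws both grid rows with probability at least $1/2$, and then $Q\ge7/t\ge\Lambda$. By (3), with probability at least $1/4$ the sample is singular or $\gamma^2\ge t/28$. Now apply (2) and Lemma 4.

For (b), take $s^2=112/n$. By Chebyshev's inequality, each grid row is drawn at least $r/(4p)$ times, except with probability $8p/r$. The background is drawn at most $2r/p$ times, except with probability $p/r$. So with probability at least $1-17p/r\ge1/2$,
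$$
Q\ge\frac{14r}{pn}\ge\Lambda,\qquad\gamma^2\ge\frac n{224}.
$$
Again apply (2) and Lemma 4.

On this last event, the fitted slope is a linear functional of the response with squared norm at least $n/224$. This holds whether or not the padding rows are drawn. Under the Gaussian model its conditional variance is therefore at least $\sigma^2n/224$. Since $X^TX\succeq I$, this proves the remark after Theorem 3.

**Upper bound in (a).** In the setting of Appendix A.2, take $q_i=Lh_i$ outside $D$. This plan is leverage-symmetric. The matrix
$$
Y=\sum_{i\notin D}\frac{k_iu_iu_i^T}{Lh_i}
$$
has mean $I-G$, and $\mathbf E\|Y-\mathbf EY\|_F^2\le p/L$. So typically $Y\succeq I-G-I/100$. Since $Lh_i>1/t$ outside $D$, (9) gives $M\succeq M_D+Y/t\succeq I/(3t)$. Then (7) and (9) give $\mathcal E\lesssim t$.

**Upper bound in (b).** Let $S=\{i:h_i\ge1/(4n)\}$. The other rows have total leverage at most $1/4$, so the matrix
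$$
Y=\sum_{i\in S}\frac{p\,k_i}{rh_i}u_iu_i^T
$$
has $\mathbf EY\succeq3I/4$. Also $\mathbf E\|Y-\mathbf EY\|_F^2\le p^2/r$. Except with probability $16p^2/r\le\delta/2$, we thus have $Y\succeq I/2$, and hence $M\succeq rI/(8np)$.

With $\|e\|=1$, the sum $\sum_ik_ie_i^2$ has mean at most $r/p$. It is at most $2r/(p\delta)$ except with probability $\delta/2$. Inequality (7) now gives $\mathcal E\le16n/\delta$. ∎
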